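# Invisible Drift in Least Squares Models of Distributed Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A least squares model fitted to the union of several streams can move although no single stream changes its distribution. Suppose each of $k$ nodes holds $W$ independent samples from the same Gaussian linear model with $m$ regressors, while the dependence between nodes is arbitrary. How far from the truth can the global model be?

We answer this question up to a vanishing error, for every design covariance and every linear map of the coefficients. The worst case is the value of a deterministic problem, in which each column of an orthonormal design is moved by at most $1/\sqrt W$. It is the same for every $k\ge2$. In standardized units, a single coefficient can be off by $m/(2\sqrt{W(W-m)})$, although each node alone estimates it to order $1/\sqrt{W-m}$.

The same value is the sharp threshold for monitoring without communication, even when the nodes are independent. Above it, a convex safe zone is violated with exponentially small probability. Below it, all correct local tests stay jointly silent only with exponentially small probability.

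**Keywords:** regression; distributed streams; couplings; safe zones; random matrices

## 1. INTRODUCTION

Regression models are often fitted to data held by many nodes, and these nodes are seldom independent. Sensors along one road, for example, share traffic and weather. Each node can check its own stream, but none can see how it depends on the others.

Gabel, Keren and Schuster [4] introduced DILSQ, which certifies by local tests that the global least squares model stays near a reference model. They motivate it with a two-node example in which both local models stay fixed while the global model moves. In that example the local data do change, and DILSQ detects this by watching the full sufficient statistics. They also argue that a window linear in $m$ keeps Gaussian data within their norm constraint.

We ask what remains of this example when there is *nothing* to detect. If every stream is, by itself, an exact sample from the reference model, how far can the global model move? We call this movement *invisible drift*. It measures how much pooled regression relies on independence. It also limits monitoring, since a local test must allow for everything its node cannot see.

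### Our Contribution

We determine the worst invisible drift for every covariance and every quadratic measure of error (Theorem 1). More generally, we determine which errors can occur simultaneously in several groups of coefficients (Theorem 2). The upper bounds hold for all couplings of the nodes, and explicit couplings attain them.

We then show that this drift is exactly the tolerance at which silent monitoring becomes possible (Theorem 3). The lower bound covers non-convex and node-specific tests.

For one coefficient we obtain a finer result (Theorem 4). Certifying it to the accuracy of a single node's estimate requires a window of order $m^2$.

## 2. RELATED WORK

It is known that dependence can bias least squares when regressors are numerous. This goes back to Nickell [15]. The closest results are those of Mikusheva and Sølvsten [12] for time series, and of Mikusheva, Sølvsten and Jing [13] for clustered data. They compute the bias of one contrast under a given dependence structure, and our example in Section 4.6 uses their mechanism. Here we maximize over all joint laws, including nonlinear ones, and treat any number of coefficients at once.

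Optimizing over joint laws with fixed marginals is a Fréchet problem, studied extensively in risk aggregation [16]. We know of no earlier solution for least squares. Our coupling combines antithetic sampling [7] with regression on data-dependent combinations of regressors, the operation behind Leamer's extreme bounds [10]. Column-wise perturbations of a design are an assumption in robust regression [20]; here they are derived.

Montanari and Zhou [14] use Gaussian comparison to find the Wasserstein radius of one-dimensional projections of Gaussian data. Lemma 4 adapts this kind of argument to one direction in each of several groups, and Lemma 5 gives a converse. The converse borrows sequential Gaussian conditioning [1] and the word-indexed bases of free probability [19].

### 2.1 Distributed Monitoring

Geometric monitoring [17] replaces a global condition by local constraints. Later work optimizes node-specific safe zones [8], composes zones [5], and tracks several functions together [9]. These methods, like DILSQ, construct sufficient conditions. We determine the best tolerance that any local conditions can achieve for least squares on Gaussian streams, whichever linear map of the model is monitored.

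## 3. PROBLEM DEFINITION

There are $k\ge2$ nodes. Node $j$ holds a window $(X^j,y^j)$ of $W$ independent observations from the model
$$x\sim N(0,\Sigma),\qquad y=x^T\beta_*+\sigma\xi,$$
where $\Sigma\succ0$ is $m\times m$, $\sigma>0$, and $\xi\sim N(0,1)$ is independent of $x$. A *coupling* is any joint law of the $k$ windows with these marginals. The *global model* $\beta$ is the ordinary least squares fit to all $kW$ observations.

Given a nonzero matrix $L$ with $m$ columns, we want the largest value of $\|L(\beta-\beta_*)\|$ that a coupling can produce. The choice $L=I$ gives the error measure of [4], and a coordinate projection selects coefficients of interest.

Write $b=m/W$, and assume $b\le\bar b$ for a fixed $\bar b<1$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cW}$ for all $W\ge W_0$. The constants $c>0$ and $W_0$ may depend on $\bar b$, the stated tolerances, and the number of groups introduced below. They never depend on $k$, $m$, $\Sigma$, $\sigma$ or $L$.

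### 3.1 Monitoring with Local Tests

A *monitor* consists of Borel sets $\mathcal Z_1,\dots,\mathcal Z_k$. Node $j$ is *silent* when its window lies in $\mathcal Z_j$. The monitor is *correct* for a reference $\beta_0$ and tolerance $\epsilon$ if, on every input for which $\beta$ is defined, silence of all nodes implies
$$\|L(\beta-\beta_0)\|\le\epsilon .$$
The sets and $\beta_0$ may depend on anything fixed before the window begins. The definition therefore covers DILSQ once a full window has passed since its last synchronization.

## 4. DETERMINING THE INVISIBLE DRIFT

We compress each group of regressors into one column. We will see that a group of $m_i$ regressors behaves like one column of an orthonormal design that an adversary may move by $\sqrt{m_i/W}$.

### 4.1 Notation

Matrix norms are operator norms unless marked $F$ for Frobenius. For $Z=[Z_0,Z_+]$ with first column $Z_0$, let $\mathrm{ls}(Z)$ minimize $\|Z_0-Z_+t\|$ over $t$.

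Diagonalize $\sigma^2\Sigma^{-1/2}L^TL\Sigma^{-1/2}=V\,\mathrm{diag}(q_1^2,\dots,q_m^2)V^T$, with $V$ orthogonal and $q_1\ge\dots\ge q_m\ge0$. The standardized window
$$H^j=W^{-1/2}\big[(y^j-X^j\beta_*)/\sigma,\ X^j\Sigma^{-1/2}V\big]$$
has independent $N(0,1/W)$ entries. Stack the matrices $H^j/\sqrt k$ vertically to form $H$, and put $\theta=\mathrm{ls}(H)$. With $\circ$ denoting the entrywise product,
$$\|L(\beta-\beta_*)\|=\|q\circ\theta\|.$$

Partition the standardized regressors into $g$ groups of sizes $m_1,\dots,m_g$, so that $H=[H_0,H_1,\dots,H_g]$, where $H_0$ is the noise column. Put $d=g+1$, $b_0=0$, and $b_i=m_i/W$ for $i\geq1$. The *profile* $\tau(\theta)\in\mathbb R^g$ lists the norms of $\theta$ on the groups.

For unit vectors $\zeta_i\in\mathbb R^{m_i}$, with $\zeta_0=1$, define the *compression*
$$H[\zeta]=[H_0,H_1\zeta_1,\dots,H_g\zeta_g].$$
If each $\zeta_i$ is the direction of $\theta$ on group $i$ (arbitrary where $\theta$ vanishes), the compressed problem minimizes over a subspace containing $\theta$. Hence
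$$\tau(\theta)=\mathrm{ls}(H[\zeta]).\tag{1}$$

We use a standard perturbation bound. Put $\kappa=(1-\sqrt{\bar b})/2$ and $K=26/\kappa^2$. Call $Z$ *regular* if $\|Z_0\|\le2$ and $\|Z_+t\|\ge\kappa\|t\|$ for all $t$.

**LEMMA 1.** *If $Z$ is regular and $\|Z'-Z\|\le\kappa/2$, then $\|\mathrm{ls}(Z')-\mathrm{ls}(Z)\|\le K\|Z'-Z\|$.*

PROOF. Along the segment from $Z$ to $Z'$, the singular values of $Z_+$ are at least $\kappa/2$. The residual $r$ has norm at most $3$, and the solution $t$ has norm at most $6/\kappa$. Differentiating the normal equations gives
$$\dot t=(Z_+^TZ_+)^{-1}\dot Z_+^Tr+(Z_+^TZ_+)^{-1}Z_+^T(\dot Z_0-\dot Z_+t),$$
so $\|\dot t\|\le K\|\dot Z\|$. □

### 4.2 The Drift Body

A *frame* is an orthonormal family $G_0,\dots,G_g$ in any Euclidean space. Call $Z=[Z_0,\dots,Z_g]$ *admissible* if some frame satisfies $\|Z_i-G_i\|\le\sqrt{b_i}$ for all $i$. In particular $Z_0=G_0$. Admissible matrices are regular, since $\|Z-G\|_F\le\sqrt b$. The *drift body* is
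$$\mathcal D(b_1,\dots,b_g)=\{\mathrm{ls}(Z): Z\text{ admissible}\}.$$
It is compact and invariant under sign changes. Taking each regressor as its own group, define
$$R=\max\{\|q\circ t\|:\ t\in\mathcal D(1/W,\dots,1/W)\}.\tag{2}$$

The body has an explicit description, proved in Appendix A.

**LEMMA 2.** *(a) A vector $t\ge0$ lies in $\mathcal D(b_1,\dots,b_g)$ if and only if some unit vector $(n_0,\dots,n_g)$, with $n_i^2\le b_i$ for $i\ge1$, satisfies*
$$1+\|t\|^2\le\Big(n_0+\sum_{i\ge1}t_in_i\Big)^2+\Big(\sum_{i\ge1}t_i\sqrt{b_i-n_i^2}\Big)^2.\tag{3}$$
*In that case $t=\mathrm{ls}(Z)$ for an admissible $Z$ whose columns lie in the span of its frame.*

*(b) The profiles of the points of $\mathcal D(1/W,\dots,1/W)$ are exactly the nonnegative points of $\mathcal D(b_1,\dots,b_g)$. Each is attained by a point that is constant on groups.*

These are our main results on drift.

**THEOREM 1.** *Fix $\eta>0$.*

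*(a) Under every coupling, $\|L(\beta-\beta_*)\|\le R+\eta q_1$ w.h.p.*

*(b) For every $k\ge2$ there is a coupling under which $\|L(\beta-\beta_*)\|\ge R-\eta q_1$ w.h.p.*

**THEOREM 2.** *Fix $g$ and $\eta>0$, and take any partition into $g$ groups.*

*(a) Under every coupling, $\tau(\theta)$ is within $\eta$ of $\mathcal D(b_1,\dots,b_g)$ w.h.p.*

*(b) For every $k\ge2$ and every nonnegative $t\in\mathcal D(b_1,\dots,b_g)$, there is a coupling under which $\|\tau(\theta)-t\|\le\eta$ w.h.p., and $\theta$ has the same law as $-\theta$.*

PROOF OF THEOREM 1 FROM THEOREM 2. Scale so that $q_1=1$. Round each entry of $q$ to the nearest of $1/g,2/g,\dots,1$, call the result $q'$, and group the coordinates by its values. Rounding changes $\|q\circ\theta\|$ by at most $\|\theta\|/g$, and changes $R$ by at most $1/(\kappa g)$.

Now $\|q'\circ\theta\|$ is a 1-Lipschitz function of $\tau(\theta)$. By Lemma 2(b), the maximum of this function on $\mathcal D(b_1,\dots,b_g)$ is the rounded value of $R$. Apply Theorem 2 with tolerance $\eta/2$, using a maximizer in part (b). On the resulting events $\|\theta\|\le1/\kappa+\eta$, so it suffices to take $g$ large in terms of $\kappa$ and $\eta$. □

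### 4.3 A Convex Safe Zone

We measure the distance from admissibility by
$$F(Z)=\min_G\max_{0\le i\le g}\big(\|Z_i-G_i\|-\sqrt{b_i}\big),\qquad \Phi(H)=\max_\zeta F(H[\zeta]).$$
The frame $G$ may lie in a larger space than $Z$. Thus $F$ and $\Phi$ depend only on Gram matrices. Both are nonnegative and 1-Lipschitz.

**LEMMA 3.** *Suppose $F(Z^j)\le\delta_j$ for each $j$. For each column $i$, let $p_i^j\ge0$ be weights with $\sum_jp_i^j=1$, and form $Z_i$ by stacking the vectors $\sqrt{p_i^j}\,Z_i^j$. Then $F(Z)\le\max_i(\sum_jp_i^j\delta_j^2)^{1/2}$.*

PROOF. Stack the frames with the same weights. The result is a frame, since distinct columns are orthogonal within every block. Moreover $\|Z_i-G_i\|^2\le\sum_jp_i^j(\sqrt{b_i}+\delta_j)^2$. Apply Minkowski's inequality. □

It follows that
$$\mathcal C_\delta=\{H^TH:\ \Phi(H)\le\delta\}$$
is convex, where $H$ may have any number of rows. This is our safe zone. Appendix B shows that a Gaussian window lies in it w.h.p.

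**LEMMA 4.** *For $s\ge0$, a single window satisfies $\Pr[\Phi(H^j)>5\sqrt{d/W}+s]\le e^{-Ws^2/2}$.*

PROOF OF THEOREM 2(a). Integrating Lemma 4 gives $\mathbb E\,e^{W\Phi(H^j)^2/8}\le2e^{7d}$. Lemma 3 gives $\Phi(H)^2\le\frac1k\sum_j\Phi(H^j)^2$. By the inequalities of Jensen and Markov, every coupling satisfies
$$\Pr[\Phi(H)>\delta]\le2e^{7d-W\delta^2/8}.\tag{4}$$

Suppose $\Phi(H)\le\delta$, with $\delta\sqrt d\le\kappa/2$. Every compression of $H$ is then within $\delta\sqrt d$ of an admissible matrix. In particular $H$ is regular. By Eq. (1) and Lemma 1, $\tau(\theta)$ is within $K\delta\sqrt d$ of the drift body. Take $\delta$ small. □

### 4.4 Attaining the Drift

Conversely, a single Gaussian window has compressions that approximate every perturbation we need. The construction is in Appendix C.

**LEMMA 5.** *Fix $\delta\in(0,1)$, and let $M$ be a $g\times d$ matrix whose rows have norm at most $1$. For a single window $H^\circ$, there are unit vectors $\zeta_i$ and a frame $G$, both measurable functions of $H^\circ$, such that w.h.p. $\|H_0^\circ-G_0\|\le3\delta$ and*
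$$\Big\|H_i^\circ\zeta_i-G_i-\sqrt{b_i}\sum_{l=0}^gM_{il}G_l\Big\|\le3\delta\qquad(1\le i\le g).$$

It remains to make the *global* model equal the fit of this compression. We do so by giving the nodes rotated copies of one window.

PROOF OF THEOREM 2(b). By Lemma 2(a), $t$ is the least squares solution for columns $Z_0=G_0$ and $Z_i=G_i+\sqrt{b_i}\sum_lM_{il}G_l$, where the rows of $M$ have norm at most $1$. This solution does not depend on the frame.

*The restricted fit.* Draw one window $H^\circ$. From each group of even size, set aside one *spare* column. This changes $\sqrt{b_i}$ by at most $W^{-1/2}$. Apply Lemma 5 to the remaining columns.

The spare columns are independent of $G$. W.h.p. they are therefore within $\delta$ of orthonormal vectors orthogonal to $G$. Let $\vartheta$ be the least squares fit of $H^\circ$ restricted to the span of the $\zeta_i$ and the spare coordinates. By Lemma 1, its coordinates in this basis are within $\eta$ of $(t,0)$ when $\delta$ is small. Hence $\|\tau(\vartheta)-t\|\le\eta$ w.h.p.

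*The rotations.* Within group $i$, the orthogonal complement of $\zeta_i$ and any spare coordinate has even dimension. Split it into orthogonal planes. Let $O_j$ rotate every such plane by $2\pi j/k$, while fixing the $\zeta_i$, the spare coordinates and the noise coordinate. Then $\Pi=\frac1k\sum_jO_j$ is the orthogonal projection onto these fixed directions.

The vector $v=(1,-\vartheta)$ is fixed by every $O_j$, so
$$\frac1k\sum_j(H^\circ O_j)^T(H^\circ O_j)\,v=\Pi\,(H^\circ)^TH^\circ v .$$
The last $m$ coordinates on the right vanish by the restricted normal equations. Thus $\vartheta$ is the unrestricted global fit of the windows $H^\circ O_j$.

*The marginals.* Let $Q$ fix the noise coordinate and act on each group by an independent Haar orthogonal matrix, independent of $H^\circ$. Set
$$H^j=H^\circ O_jQ .$$
Conditionally on $H^\circ$, the matrix $O_jQ$ has the law of $Q$. It is therefore independent of $H^\circ$, and $H^j$ has exactly the required Gaussian law. The global fit is $\vartheta$ rotated uniformly within each group. It has the same profile as $\vartheta$, and its law is symmetric. □

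### 4.5 The Monitoring Threshold

A correct monitor must be safe on the inputs just constructed. Concentration of measure turns this requirement into a bound for independent nodes.

**THEOREM 3.** *Fix $\eta>0$ and let $W\ge W_0$.*

*(a) If $\epsilon\ge R+\eta q_1$, there is a correct monitor for $\beta_0=\beta_*$ in which each node is silent w.h.p. Its safe zone is convex, and is defined by a number of eigenvalue tests that depends only on $\bar b$ and $\eta$.*

*(b) If $\epsilon\le R-\eta q_1$, then for every $\beta_0$ and every correct monitor, $k$ independent nodes are all silent with probability at most $e^{-ckW}$.*

PROOF. (a) The proof of Theorem 1(a) supplies a partition and a $\delta\in(0,1)$ for which $\Phi(H)\le2\delta$ implies $\|q\circ\theta\|\le R+\eta q_1$, on every input. Appendix D gives a convex set $\mathcal C$, defined by boundedly many eigenvalue tests, with $\mathcal C_\delta\subseteq\mathcal C\subseteq\mathcal C_{2\delta}$.

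Let node $j$ be silent when $(H^j)^TH^j\in\mathcal C$. The average of these matrices is $H^TH$, so convexity gives correctness. Lemma 4 gives silence.

(b) We use Marton's transportation method [11]. By Talagrand's inequality [18], the law $N(0,I/W)$ and its conditioning on a set of probability $p$ can be coupled with mean squared distance at most $2\ln(1/p)/W$.

Let $p_j$ be the probability that node $j$ is silent, and suppose $\prod_jp_j>e^{-ckW}$. Draw the $H^j$ from the coupling of Theorem 1(b), with tolerance $\eta/2$. Transport each $H^j$ to a silent window $\tilde H^j$ as above. The stacked matrices satisfy
$$\mathbb E\|H-\tilde H\|_F^2\le\frac1k\sum_j\frac{2\ln(1/p_j)}W<2c .$$
Hence $\|H-\tilde H\|\le4\sqrt c$ with probability at least $7/8$.

Recall that $\theta$ has a symmetric law, and that $\max(\|u-a\|,\|-u-a\|)\ge\|u\|$ for all $u,a$. So $\|L(\beta-\beta_0)\|\ge R-\eta q_1/2$ with probability at least $1/2-o(1)$. Also, $H$ is regular w.h.p. by Eq. (4).

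These three events intersect. On their intersection, for small $c$, Lemma 1 shows that the silent input $\tilde H$ has error at least $R-\eta q_1/2-4K\sqrt c\,q_1>\epsilon$. This contradicts correctness. □

The zone in part (a) uses the statistics that DILSQ already keeps, together with the scalar $\|y^j\|^2$. For another reference $\beta_0$, it remains correct after adding $\|L(\beta_0-\beta_*)\|$ to the tolerance.

### 4.6 A Single Coefficient

For one coefficient the threshold can be located to order $W^{-1/2}$. This is informative even when $m$ is much smaller than $W$.

**THEOREM 4.** *Let $L$ have rank one, and put*
$$\rho=\frac{m}{2\sqrt{W(W-m)}} .$$
*There are $c,C>0$, depending only on $\bar b$, such that for $C\le s\le c\sqrt W$, Theorems 1 and 3 hold with $R$ replaced by $q_1\rho$, $\eta$ by $s/\sqrt W$, and the exponent $cW$ by $cs^2$. The safe zone consists of two matrix inequalities. The coupling is jointly Gaussian and independent across rounds.*

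PROOF. Only $\theta_1$ matters. Let $J$ consist of the noise column and the first regressor of $H$, and let $P$ project onto the span of the other columns. Then $\theta_1=T_{01}/T_{11}$, where $T=J^T(I-P)J$. Put $\mu=1-(m-1)/W$, and take the convex zone
$$J^TJ\preceq(1+\delta)I,\qquad H^TH\succeq(\mu-\delta)\,\mathrm{diag}(1,1,0,\dots,0).\tag{5}$$

For $\delta\le\mu/2$, put $\alpha=\mu-\delta$ and $\omega=1+\delta$. Eq. (5) gives $\alpha I\preceq T\preceq\omega I$, so $(T-\alpha I)(\omega I-T)\succeq0$. Its last diagonal entry gives $T_{01}^2\le(T_{11}-\alpha)(\omega-T_{11})$. Maximizing over $T_{11}$ yields the Kantorovich-type bound
$$|\theta_1|\le\frac{\omega-\alpha}{2\sqrt{\alpha\omega}}=\rho+O(\delta+1/W).$$

At a single node, $WJ^TJ$ and $WT$ are $2\times2$ Wishart matrices with $W$ and $\mu W$ degrees of freedom. The second condition in Eq. (5) is equivalent to $T\succeq(\mu-\delta)I$. Let $\delta_j\ge0$ be the least value for which node $j$ satisfies Eq. (5). Chi-square tail bounds give $\mathbb E\exp(c'W\delta_j^2/(1+\delta_j))\le C'$ for absolute constants.

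The pooled data satisfy Eq. (5) with the average of the $\delta_j$. By Jensen's inequality, this average obeys the same moment bound. This proves part (a) of both theorems.

For the coupling, give all nodes the same regressors $2,\dots,m$. Independently, draw $u,w^1,\dots,w^k\sim N(0,I_W/W)$, and put $v^j=\sqrt{k/(k-1)}\,(w^j-\bar w)$. With $\tan\varphi=\sqrt\mu$, give node $j$
$$\text{noise }-\sin\varphi\;u+\cos\varphi\;v^j,\qquad\text{first regressor }\cos\varphi\;u+\sin\varphi\;v^j .$$
Each marginal is correct.

Since $\sum_jv^j=0$, the stacked vector $v$ is orthogonal to every column common to the nodes. Thus $T$ is a rotation of $\mathrm{diag}(\|(I-P)u\|^2,\|v\|^2)$. These entries are scaled chi-square variables with means $\mu$ and $1$, each with at least $\mu W$ degrees of freedom. At the means,
$$\theta_1=\frac{(1-\mu)\sin\varphi\cos\varphi}{\mu\cos^2\varphi+\sin^2\varphi}=\frac{1-\mu}{2\sqrt\mu}=\rho+O(1/W).$$
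Chi-square tails now give Theorem 1(b).

Replacing $\varphi$ by $-\varphi$ reverses the drift. Choose the sign that moves away from $\beta_0$, and repeat the proof of Theorem 3(b) with $cs^2$ in place of $cW$. □

## 5. EVALUATION

We evaluate the threshold analytically; no experiments are reported. The following formulas are derived in Appendix A.

**PROPOSITION 1.** *(a) If $q$ has $p$ entries equal to $1$ and the rest zero, then with $a=p/W$,*
$$R=\max_{a\le s\le b}\frac{\sqrt{(s-a)(b-s)}+\sqrt{a(1-b+s)}}{1-s}.\tag{6}$$
*In particular $R=\sqrt b/(1-b)$ when $p=m$.*

*(b) For every $q$,*
$$\max\Big\{\frac{\|q\|}{(1-b)\sqrt W},\ \frac{q_1b}{2\sqrt{1-b}}\Big\}\le R\le\frac{\|q\|}{\sqrt W}+\frac{q_1b}{1-b}.$$

When $m/W$ is bounded below, Theorems 1 and 3 are therefore sharp up to a factor $1+o(1)$. For $W\ge2m$, the value $R$ is within constant factors of
$$\sigma\sqrt{\frac{\mathrm{tr}(L\Sigma^{-1}L^T)}{W}}+\sigma\,\|L\Sigma^{-1/2}\|\,\frac mW .$$
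The first term is the order of one node's estimation error. The second is caused by pooling, and dominates when the error measure is concentrated on few directions.

The table gives limiting errors for $\Sigma=I$ and $\sigma=1$, as $W\to\infty$.

| $W/m$ | One coefficient, one node | One coefficient, worst pooled | Whole model, one node | Whole model, worst pooled |
|---|---|---|---|---|
| 2 | 0 | 0.354 | 1.000 | 1.414 |
| 5 | 0 | 0.112 | 0.500 | 0.559 |
| 10 | 0 | 0.053 | 0.333 | 0.351 |

**Sign reversal.** Take $W=2m$, fixed $k$, and a true coefficient of $-0.2$. Under the coupling of Section 4.6, every local estimate converges to $-0.2$, while the global estimate converges to about $+0.154$. Simpson's paradox thus occurs with identically distributed nodes and a correctly specified model.

**Pooling and averaging.** For independent nodes, averaging local models is less efficient than pooling [3]. Under any coupling, however, Jensen's inequality bounds the mean squared error of the average by that of one node, $\|q\|^2/(W-m-1)$. For one coefficient, averaging therefore remains consistent when pooling does not.

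**Window size.** Take $\epsilon=0.1$ and large $m$. Any monitor of the whole model, including DILSQ, needs $W$ of about $102m$ to stay silent. For one coefficient, Eq. (5) needs about $5.5m$, and this is optimal. At the finer tolerance $\epsilon=C/\sqrt W$, with $C$ a large constant, Theorem 4 shows that a window of order $m^2$ is necessary and sufficient for each node to be silent with probability near one.

## 6. CONCLUSIONS

Arbitrary dependence between Gaussian nodes moves the global least squares model as far as a perturbation of $1/\sqrt W$ in every column of an orthonormal design. Two nodes attain this worst case, and additional nodes do not change it. The same quantity decides when local tests can certify the model without communication.

Our results assume Gaussian windows, and the optimal monitor uses the model parameters. The general coupling depends on an entire window. Beyond a single coefficient, we do not know whether a coupling that is independent across rounds can match it. The general safe zone also uses a large constant number of tests, which would have to be reduced for practical use.

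## APPENDIX

## A. GEOMETRY OF THE DRIFT BODY

PROOF OF LEMMA 2. (a) Write $E_i=Z_i-G_i$ and $w=G_0-\sum_it_iG_i$.

Suppose $t=\mathrm{ls}(Z)$ with $Z$ admissible. The residual $r=w-\sum_it_iE_i$ is nonzero, because $\|Z-G\|<1$. Let $\nu=r/\|r\|$, and let $P$ project onto $\nu^\perp$. Put $n_0=\langle\nu,G_0\rangle$ and $n_i=-\langle\nu,G_i\rangle$.

Since $\nu\perp Z_i$, we have $\langle\nu,E_i\rangle=n_i$, and hence $\|PE_i\|^2\le b_i-n_i^2$. Now
$$Pw=\sum_it_iPE_i,\qquad\|Pw\|^2=1+\|t\|^2-\Big(n_0+\sum_it_in_i\Big)^2,$$
which gives Eq. (3) with $\|n\|\le1$. Move $n_0$ in a direction that increases the first square in Eq. (3) until $\|n\|=1$.

Conversely, given $n$ and any frame, set $\nu=n_0G_0-\sum_in_iG_i$, and again let $P$ project onto $\nu^\perp$. By Eq. (3),
$$Pw=\Big(\sum_it_i\sqrt{b_i-n_i^2}\Big)f$$
for some $f\perp\nu$ in the span of the frame with $\|f\|\le1$. Take $E_i=n_i\nu+\sqrt{b_i-n_i^2}\,f$. Then $Z$ is admissible, $Z_i\perp\nu$ for $i\ge1$, and $r$ is parallel to $\nu$. So $t$ satisfies the normal equations.

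(b) Suppose each regressor column moves by at most $W^{-1/2}$. Then group $i$ moves by at most $\sqrt{b_i}$ in Frobenius norm. Every compression is therefore admissible, and Eq. (1) gives one inclusion.

For the other, give each coordinate of group $i$ the values $t_i/\sqrt{m_i}$ and $n_i/\sqrt{m_i}$. Both sides of Eq. (3) are unchanged. □

PROOF OF PROPOSITION 1. (a) By Lemma 2(b), we must maximize $t_1$ over $\mathcal D(a,b-a)$. When $p=m$, the second column is $G_2$, and adding it does not change the maximum: project $Z_1$ onto $G_2^\perp$.

Let $w=Z_2/\|Z_2\|$ and $w_i=\langle w,G_i\rangle$. The line through $w$ comes within $\sqrt{b-a}$ of $G_2$ exactly when $1-w_2^2\le b-a$. The possible pairs $(w_0,w_1)$ are therefore those with $w_0^2+w_1^2\le b-a$.

Let $u_0,u_1,z$ be the projections of $G_0,G_1,Z_1$ onto $w^\perp$. Then $t_1=\langle u_0,z\rangle/\|z\|^2$, where $z$ ranges over the ball of radius $\sqrt a$ about $u_1$. The inversion $z\mapsto z/\|z\|^2$ maps this ball to the ball with center $u_1/(\|u_1\|^2-a)$ and radius $\sqrt a/(\|u_1\|^2-a)$. With the best choice of signs, the largest $t_1$ is
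$$\frac{|w_0w_1|+\sqrt{a(1-w_0^2)}}{1-w_1^2-a}.$$
This increases with $|w_1|$, so we may take $w_0^2+w_1^2=b-a$. Substituting $s=a+w_1^2$ gives Eq. (6).

(b) By part (a) with $p=m$ and Lemma 2(b), the body in Eq. (2) contains the constant vector with entries $1/((1-b)\sqrt W)$. This gives the first lower bound, which implies the second when $m=1$.

For $m\ge2$, use Eq. (6) with $a=1/W$ and $s=b/(2-b)\ge a$. Since $b-s\le1/2$, the numerator is at least $\sqrt{s(b-s)}$. The ratio is then at least $b/(2\sqrt{1-b})$.

For the upper bound, put $E=Z_+-G_+$. The normal equations read $t=E^Tr-G_+^TEt$, where $\|r\|\le1$. Each entry of $E^Tr$ is at most $W^{-1/2}$ in absolute value. Finally, $\|Et\|\le\sqrt b\,\|t\|\le b/(1-b)$ by part (a). □

## B. GAUSSIAN WINDOWS LIE IN THE SAFE ZONE

We use Gordon's inequality [6] in the following form. Let $Y_{\alpha u}$ and $Y'_{\alpha u}$ be finite centered Gaussian arrays. Suppose $\mathbb EY_{\alpha u}Y_{\alpha'u'}\ge\mathbb EY'_{\alpha u}Y'_{\alpha'u'}$ for all indices, with equality when $\alpha=\alpha'$. Then for any constants $\psi_{\alpha u}$,
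$$\mathbb E\max_\alpha\min_u(Y_{\alpha u}+\psi_{\alpha u})\le\mathbb E\max_\alpha\min_u(Y'_{\alpha u}+\psi_{\alpha u}).$$

PROOF OF LEMMA 4. Here $H$ denotes a single window. Let $\alpha=(\zeta,Z)$ with $Z\in\mathbb R^{W\times d}$, and let $u=(u_0,\dots,u_g)$ with $u_i\in\mathbb R^W$ and $\sum_i\|u_i\|\le1$. Take scalars $z_i$, vectors $\gamma_i\in\mathbb R^W$, and vectors $v_i$ of the same dimension as $\zeta_i$, all with independent $N(0,1/W)$ entries. Define
$$Y=\sum_i\big(\langle u_i,H_i\zeta_i\rangle+\|u_i\|z_i\big),\qquad Y'=\sum_i\big(\langle u_i,\gamma_i\rangle+\|u_i\|\langle v_i,\zeta_i\rangle\big),$$
and $\psi=F(Z)-\sum_i\langle u_i,Z_i\rangle$. The covariance of $Y$ minus that of $Y'$ is
$$\frac1W\sum_i\big(\|u_i\|\|u_i'\|-\langle u_i,u_i'\rangle\big)\big(1-\langle\zeta_i,\zeta_i'\rangle\big)\ge0,$$
and it vanishes when $\zeta=\zeta'$. Gordon's inequality extends to these index sets by finite nets for bounded $Z$, followed by monotone convergence.

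Choosing $Z=H[\zeta]$ shows that
$$\sup_\alpha\min_u(Y+\psi)\ge\Phi(H)-\|z\|.$$
On the other side, $\min_u(Y'+\psi)\le F(Z)-\max_i(\|Z_i-\gamma_i\|-\|v_i\|)$. Bound $F(Z)$ using the frame $G$ given by the polar factor of $\gamma=[\gamma_0,\dots,\gamma_g]$. The triangle inequality gives
$$\sup_\alpha\min_u(Y'+\psi)\le\max_i\big(\|v_i\|-\sqrt{b_i}\big)+\|\gamma-G\|.$$

We have $\mathbb E\|z\|\le\sqrt{d/W}$. Also $\mathbb E(\|v_i\|-\sqrt{b_i})_+^2\le1/W$, directly for $i=0$ and by the Gaussian Poincaré inequality otherwise. So the maximum has mean at most $\sqrt{d/W}$.

By [2], all singular values of $\gamma$ are within $\sqrt{d/W}+s$ of $1$, except with probability $2e^{-Ws^2/2}$. Since $d\ge2$, integration gives $\mathbb E\|\gamma-G\|\le3\sqrt{d/W}$.

Hence $\mathbb E\Phi(H)\le5\sqrt{d/W}$. Gaussian concentration for the 1-Lipschitz function $\Phi$ completes the proof. □

## C. CONSTRUCTING THE COMPRESSION

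PROOF OF LEMMA 5. Write $H$ for $H^\circ$. Here $o(1)$ denotes a quantity whose norm is below any fixed tolerance w.h.p.

Call group $i$ *large* if $b_i\ge\delta^2$. Multiply the row $M_i$ by $1-\delta$ if group $i$ is large, and replace it by zero otherwise. This moves each target column by at most $\delta$. Fix $N$ with $2(1-\delta)^N\le\delta$.

**Step 1: a basis indexed by words.** Orthonormalize the noise column and the first column of each group, obtaining *roots* $f_0,\dots,f_g$. This changes those columns by $o(1)$. For a large group $i$, let $B_i$ consist of its other $m_i-1$ columns.

A *word* of depth $\ell$ is a string $i_1\cdots i_\ell r$, where $i_1,\dots,i_\ell$ are large groups and $r$ indexes a root. We construct orthonormal vectors $f_w\in\mathbb R^W$ for all words of depth at most $N$. For each large $i$, we also construct orthonormal vectors $e_{i,w}\in\mathbb R^{m_i-1}$ for words of depth less than $N$, such that
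$$B_ie_{i,w}=\sqrt{b_i}\,f_w+f_{iw}+o(1).\tag{7}$$
The number of words depends only on $g$ and $\delta$.

Process the pairs $(i,w)$ in order of depth. Let $U_i$ and $V_i$ be the spans of the $f_{w'}$ and the $e_{i,w'}$, respectively, over pairs $(i,w')$ already processed. We maintain two properties:

- Besides the root columns, only the values of $B_i^T$ on $U_i$ and of $B_i$ on $V_i$ have been revealed.
- $B_i^TU_i\subseteq V_i$.

Every query is linear and determined by earlier answers. Conditionally on those answers, the blocks of the $B_i$ from $V_i^\perp$ to $U_i^\perp$ are therefore independent matrices with independent $N(0,1/W)$ entries.

To process $(i,w)$, note that $f_w\perp U_i$, and reveal $B_i^Tf_w$. Its component $v$ in $V_i^\perp$ is Gaussian in dimension $m_i-O(1)$, so $\|v\|=\sqrt{b_i}+o(1)$. Set $e_{i,w}=v/\|v\|$ and reveal $B_ie_{i,w}$.

This vector is orthogonal to $U_i$ by the second property. Its component along $f_w$ is $\|v\|$. The remainder is a fresh Gaussian vector in dimension $W-O(1)$. It has norm $1+o(1)$, and its projection onto the $f$-vectors built so far is $o(1)$. Orthonormalize it against them to obtain $f_{iw}$. This gives Eq. (7) and preserves both properties.

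**Step 2: an approximate fixed point.** For large $i$, define the linear isometry $T_if_w=f_{iw}$ on words of depth less than $N$. Start from $G_i^{(0)}=f_i$, keep $G_0^{(s)}=f_0$, and for $i\geq1$ iterate
$$a_i^{(s)}=\sum_lM_{il}G_l^{(s)},\qquad G_i^{(s+1)}=T_ia_i^{(s)}+\sqrt{1-\|M_i\|^2}\,f_i .$$
For groups that are not large, the first term is read as zero.

The vector $G_i^{(s)}$ involves only words of depth at most $s$ that begin with $i$. These sets of words are disjoint for distinct $i$. By induction, $G^{(s)}$ is a frame. The same disjointness gives
$$\|a_i^{(s)}-a_i^{(s-1)}\|^2=\sum_lM_{il}^2\,\|G_l^{(s)}-G_l^{(s-1)}\|^2 .$$
Thus the largest difference between successive iterates contracts by the factor $1-\delta$, and
$$\|a_i^{(N)}-a_i^{(N-1)}\|\le2(1-\delta)^N\le\delta .$$

**Step 3: the directions.** For large $i$, expand $a_i^{(N-1)}=\sum_w\alpha_{i,w}f_w$ and define the unit vector
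$$\zeta_i=\Big(\sqrt{1-\|M_i\|^2},\ \sum_w\alpha_{i,w}e_{i,w}\Big).$$
For other groups, let $\zeta_i$ be the first coordinate vector. Eq. (7) gives
$$H_i\zeta_i=G_i^{(N)}+\sqrt{b_i}\,a_i^{(N-1)}+o(1).$$
Take $G=G^{(N)}$. The modification of $M$, the last iteration, and the $o(1)$ term each contribute at most $\delta$. □

## D. TESTING THE SAFE ZONE

Let $\mathcal G=\{Z^TZ:F(Z)\le\delta\}$. This set is compact, bounded in terms of $d$, and convex by Lemma 3. For a symmetric $d\times d$ matrix $A$ and $p\in\mathbb R_+^d$, put
$$\phi_A(p)=\max_{\Gamma\in\mathcal G}\sum_{i,l}A_{il}\Gamma_{il}\sqrt{p_ip_l}.$$
The function $\phi_A$ is positively homogeneous. Lemma 3, with column weights proportional to $p_i$ and $p_i'$, gives $\phi_A(p+p')\ge\phi_A(p)+\phi_A(p')$. So $\phi_A$ is concave. A supergradient $\lambda$ at $\mathbf 1=(1,\dots,1)$ therefore satisfies $\phi_A(p)\le\sum_i\lambda_ip_i$, with equality at $\mathbf 1$.

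For $S=H^TH$ with blocks $S_{il}=H_i^TH_l$, consider the eigenvalue test
$$(A_{il}S_{il})_{i,l}\preceq\mathrm{diag}(\lambda_0,\lambda_1I,\dots,\lambda_gI).\tag{8}$$
Up to an overall sign, every vector has the form $(\sqrt{p_i}\,\zeta_i)_i$. Hence every $S\in\mathcal C_\delta$ passes the test. Conversely, Eq. (8) implies that the Gram matrix $\Gamma$ of every compression satisfies
$$\langle A,\Gamma\rangle\le\sum_i\lambda_i=\max_{\Gamma'\in\mathcal G}\langle A,\Gamma'\rangle .$$

Let $\mathcal C$ consist of the positive semidefinite matrices that pass Eq. (8) for all $A$ in a finite net of the Frobenius unit sphere. If the net is fine enough in terms of $d$ and $\delta$, each such $\Gamma$ is within $\delta^2$ of some $\Gamma'\in\mathcal G$. Then $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}\le\delta$, so $F(\Gamma^{1/2})\le2\delta$. This proves $\mathcal C_\delta\subseteq\mathcal C\subseteq\mathcal C_{2\delta}$. □
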